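# An elementary proof of the duality theorem for the stochastic optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Mikami–Thieullen duality theorem for a Brownian motion with controlled drift and prescribed initial and terminal laws. The running cost is smooth, strictly convex and coercive in the drift, and satisfies the bounds of the original theorem; two further hypotheses of that theorem are not needed. An explicit recursion and a telescoping sum replace infinite-dimensional convex duality. Sampling the drift at a uniform random time reduces the passage to the limit to Prokhorov's theorem, Jensen's inequality and Lévy's characterization of Brownian motion.

*Keywords:* Duality theorem; Stochastic control; Hamilton–Jacobi–Bellman equation; Dual ascent

## 1. Introduction

Let $P_0$ and $P_1$ belong to $\mathcal M_1(\mathbf R^d)$, the set of Borel probability measures on $\mathbf R^d$. The Monge–Kantorovich problem asks for the cheapest coupling of $P_0$ and $P_1$, and Kantorovich duality expresses its value as a supremum over potentials (see [19]). Mikami and Thieullen [14] studied the analogue in which the mass moves along a Brownian motion with drift:

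$$
V(P_0,P_1):=\inf\Big\{E\int_0^1 L(t,X(t);\beta_X(t,X))\,dt\ \Big|\ X\in\mathcal A,\ PX(t)^{-1}=P_t\ (t=0,1)\Big\}. \tag{1.1}
$$

Here $L:[0,1]\times\mathbf R^d\times\mathbf R^d\to[0,\infty)$ and $\inf\emptyset=\infty$. Write $\mathcal C:=C([0,1];\mathbf R^d)$. The class $\mathcal A$ consists of the continuous semimartingales $X$, on arbitrary complete filtered probability spaces, that admit a Borel map $\beta_X:[0,1]\times\mathcal C\to\mathbf R^d$ with two properties:

(i) for each $t$, $\beta_X(t,\cdot)$ is measurable at time $t$ for the right-continuous canonical filtration of $\mathcal C$;

(ii) $X(t)-X(0)-\int_0^t\beta_X(s,X)\,ds$ is a Brownian motion for the filtration generated by $X$.

The potentials for (1.1) solve the Hamilton–Jacobi–Bellman (HJB) equation

$$
\partial_t\varphi+\tfrac12\triangle\varphi+H(t,x;D_x\varphi)=0\quad\text{on }[0,1)\times\mathbf R^d, \tag{1.2}
$$

$$
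H(t,x;z):=\sup_{u\in\mathbf R^d}\{\langle z,u\rangle-L(t,x;u)\}. \tag{1.3}
$$

As in [14, Remark 1.3], *classical solutions* are taken in $C^{1,2}([0,1]\times\mathbf R^d)$, with $\varphi$ and $D_x\varphi$ bounded. Remark 4.1 allows a larger class. Put

$$
\Lambda(\varphi):=\int\varphi(1,x)\,P_1(dx)-\int\varphi(0,x)\,P_0(dx).
$$

The duality theorem [14, Theorem 2.1] states that, under conditions on $L$ discussed in Section 2, $V(P_0,P_1)$ is the supremum of $\Lambda(\varphi)$ over classical solutions with $\varphi(1,\cdot)\in C_b^\infty(\mathbf R^d)$.

The proof in [14] first shows that $V$ is lower semicontinuous, using limit theorems for semimartingales and the semicontinuity of the action integral. It then shows that $V(P_0,\cdot)$ is convex, by truncating drifts and mixing Girsanov densities. The Fenchel–Moreau theorem on a space of measures gives a dual formula with continuous terminal data, and a mollification argument makes these data smooth.

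Later proofs cover more general dynamics and also rest on an abstract duality theorem. Tan and Touzi [18], and recently Hou and Liu [10], prove convexity and semicontinuity on an enlarged path space, project back, and apply Fenchel–Moreau. Mikami [13] obtains the two properties from the superposition principle for Fokker–Planck equations. Backhoff-Veraguas and Pammer [2] use the duality theorem of weak transport. Guo and Loeper [9] use the Fenchel–Rockafellar theorem and functional Itô calculus.

The proof given here has two steps.

1. Solve the HJB equation, run its optimal diffusion, and add to the terminal datum a Gaussian smoothing of the error in the terminal law. Repeat. A telescoping sum shows that the average of the resulting diffusions nearly reaches $P_1$, at a cost hardly above the dual value (Lemma 3.3).
2. Take a weak limit of these averages, recording the whole path but the drift at only one uniformly distributed time. The cost is then the expectation of a nonnegative continuous function, and one conditional expectation produces $\beta_X$ (Lemma 3.4).

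No separation or minimax theorem is used, and the convexity of $V$ is not needed. The terminal data are smooth by construction, so there is no approximation step for them. The second step requires no limit theorem for semimartingales, semicontinuity theorem for action integrals, filtering theorem or superposition principle. Like [14], we need the classical solvability of (1.2). It is quoted there from [5], and we prove it in the Appendix.

The ingredients have precedents. The recursion is Uzawa's dual ascent [1], with the averaging of primal iterates analysed in [12,16]. Proving a duality theorem by running an algorithm is the idea of Freund and Schapire's proof of the minimax theorem [6]. Our norm on measures is the maximum mean discrepancy [8]. Kernel methods for entropic transport appear in [7,15], and the closest relative of our recursion is the kernel semi-dual ascent of Srinivasan and Jiang [17].

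The second step is a variant of the relaxed control method [4]. The occupation measure of $(t,X(t),\beta_X)$ is used in [13], measures on stopped paths in [9], and conditioning jointly on time and state in [3]. Our contribution is to combine these devices into a direct proof of the theorem of [14].

Section 2 states the result, Section 3 contains the lemmas, and Section 4 completes the proof.

## 2. Duality theorem

We use the following two assumptions, with the labels they have in [14].

**(A.1)** For some $\delta>1$,
$$
\liminf_{|u|\to\infty}\ |u|^{-\delta}\inf_{t,x}L(t,x;u)>0 .
$$

**(A.3)**

(i) $L$ is nonnegative and of class $C^3$;

(ii) $D_u^2L$ is positive definite everywhere;

(iii) $\ell:=\sup_{t,x}L(t,x;0)<\infty$;

(iv) $\kappa:=\sup|D_xL|/(1+L)<\infty$;

(v) $D_uL$ is bounded on $[0,1]\times\mathbf R^d\times\{|u|\le R\}$ for each $R>0$.

**Theorem 2.1 (Duality Theorem).** *Assume (A.1) and (A.3). For all $P_0,P_1\in\mathcal M_1(\mathbf R^d)$,*

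$$
V(P_0,P_1)=\sup\Big\{\int\varphi(1,x)\,P_1(dx)-\int\varphi(0,x)\,P_0(dx)\Big\}\in[0,\infty], \tag{2.1}
$$

*where $\varphi$ ranges over the classical solutions of (1.2) with $\varphi(1,\cdot)\in C_b^\infty(\mathbf R^d)$. If this value is finite, the infimum in (1.1) is attained.*

**Remark 2.1.** Theorem 2.1 of [14] assumes in addition a relative uniform continuity of $L$ in $(t,x)$, called (A.2). It also assumes (A.4), which says that either $\delta=2$ or $L(t,x;u)/(1+L(t,y;u))$ is bounded. We use neither, so Theorem 2.1 contains the original statement. Duality theorems that omit one or the other of these conditions appear in [13,18].

For a finite signed Borel measure $\mu$ on $\mathbf R^d$, put

$$
K\mu(x):=\int e^{-|x-y|^2/2}\,\mu(dy).
$$

Then $K\mu\in C_b^\infty(\mathbf R^d)$. These are the only terminal data that the proof constructs.

**Corollary 2.1.** *Under (A.1) and (A.3), formula (2.1) remains true when $\varphi(1,\cdot)$ is restricted to the functions $K\mu$.*

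## 3. Lemmas

Throughout this section (A.1) and (A.3) hold, and $P_0,P_1$ are fixed.

A *controlled process* is a pair $(X,u)$ of measurable adapted processes on some filtered probability space such that $\int_0^1|u(t)|\,dt<\infty$ a.s. and

$$
X(t)=X(0)+\int_0^tu(s)\,ds+W(t),
$$

where $W$ is a Brownian motion for that filtration. Its cost is

$$
J(X,u):=E\int_0^1L(t,X(t);u(t))\,dt .
$$

Each $X\in\mathcal A$ gives a controlled process with $u=\beta_X(\cdot,X)$, whose cost we denote by $J(X)$.

By (A.1) and $L\ge0$, there is a constant $C$ with

$$
|u|^\delta\le C\,(1+L(t,x;u))\quad\text{for all }(t,x,u). \tag{3.1}
$$

If $|z|\le r$ and $\langle z,u\rangle-L(t,x;u)\ge-L(t,x;0)$, then $|u|^\delta\le C(1+\ell+r|u|)$. Hence the supremum in (1.3) is attained at a point $\hat u(t,x;z)$, unique by strict convexity, and there is a finite $\rho(r)$ such that

$$
|\hat u(t,x;z)|\le\rho(r)\quad\text{whenever }|z|\le r. \tag{3.2}
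$$

Since a limit of maximizers is a maximizer, $\hat u$ is continuous.

The first two lemmas are standard facts about the problem without a terminal constraint (see [5, Chapter IV]).

**Lemma 3.1.** *Let $\varphi$ be a classical solution of (1.2). Every controlled process satisfies*

$$
E[\varphi(1,X(1))-\varphi(0,X(0))]\le J(X,u). \tag{3.3}
$$

*For every initial law, some controlled process with that initial law gives equality.*

**Proof.** Put $Z(t):=D_x\varphi(t,X(t))$. Itô's formula and (1.2) give

$$
\varphi(1,X(1))-\varphi(0,X(0))=\int_0^1\{\langle Z(t),u(t)\rangle-H(t,X(t);Z(t))\}\,dt+\int_0^1\langle Z(t),dW(t)\rangle .
$$

The last term has mean zero because $Z$ is bounded. The expression in braces is at most $L(t,X(t);u(t))$, which proves (3.3).

Equality holds if $u(t)=b(t,X(t))$, where $b(t,x):=\hat u(t,x;D_x\varphi(t,x))$. The function $b$ is continuous, and bounded by (3.2). Girsanov's theorem therefore provides a weak solution of $dX=b(t,X(t))\,dt+dW$ with any initial law. $\square$

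**Lemma 3.2.** *For each $f\in C_b^\infty(\mathbf R^d)$, equation (1.2) has a classical solution with $\varphi(1,\cdot)=f$.*

The proof is in the Appendix.

We turn to the two main steps. For finite signed measures, put $(\mu,\nu)_K:=\int K\mu\,d\nu$. This is a symmetric bilinear form. If $\gamma$ is the standard Gaussian law and $\hat\mu$ is the Fourier transform of $\mu$, Fubini's theorem gives

$$
\|\mu\|_K^2:=(\mu,\mu)_K=\int|\hat\mu(\xi)|^2\,\gamma(d\xi). \tag{3.4}
$$

For probability measures $\mu$ and $\nu$ we have $0\le(\mu,\nu)_K\le1$, and hence $\|\mu-\nu\|_K^2\le2$.

**Lemma 3.3.** *Let $a\in\mathbf R$, and suppose that $\Lambda(\varphi)\le a$ for every classical solution whose terminal datum has the form $K\mu$. Then for each $n\ge1$ there is a controlled process $(X,u)$ with initial law $P_0$ such that*

$$
J(X,u)+\frac n2\,\big\|P_1-PX(1)^{-1}\big\|_K^2\le a+\frac1n . \tag{3.5}
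$$

**Proof.** Start from $\mu_0:=0$. Given $\mu_k$, let $\varphi_k$ be a classical solution with $\varphi_k(1,\cdot)=K\mu_k/n$. Let $(X_k,u_k)$ have initial law $P_0$ and give equality in (3.3) for $\varphi_k$. Write $J_k$ for its cost and $\nu_k$ for the law of $X_k(1)$, and set

$$
\mu_{k+1}:=\mu_k+P_1-\nu_k .
$$

Equality in (3.3) says that

$$
J_k+\frac1n(\mu_k,P_1-\nu_k)_K=\Lambda(\varphi_k)\le a .
$$

Consequently

$$
\|\mu_{k+1}\|_K^2-\|\mu_k\|_K^2=2(\mu_k,P_1-\nu_k)_K+\|P_1-\nu_k\|_K^2\le2n(a-J_k)+2 .
$$

Sum over $0\le k<N:=n^2$ and divide by $2nN$. Since $\mu_N=\sum_{k<N}(P_1-\nu_k)$, we obtain

$$
\frac1N\sum_{k<N}J_k+\frac n2\,\Big\|P_1-\frac1N\sum_{k<N}\nu_k\Big\|_K^2\le a+\frac1n .
$$

Now choose $k$ uniformly at time $0$ and follow $(X_k,u_k)$. That is, take the disjoint union of the $N$ filtered spaces, each with weight $1/N$. The result is a controlled process with initial law $P_0$, cost $N^{-1}\sum J_k$ and terminal law $N^{-1}\sum\nu_k$. $\square$

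**Lemma 3.4.** *Let $a\in\mathbf R$, and let $(X_n,u_n)$, $n\ge1$, be controlled processes with initial law $P_0$ and $J(X_n,u_n)\le a+1/n$. Then a subsequence of $(X_n)$ converges in law in $\mathcal C$ to some $X\in\mathcal A$ with $J(X)\le a$.*

**Proof.** *The limit.* On a product extension, let $\tau_n$ be uniform on $[0,1]$ and independent of $(X_n,u_n)$. Put $U_n:=u_n(\tau_n)$. By Fubini's theorem and (3.1),

$$
E\,L(\tau_n,X_n(\tau_n);U_n)\le a+\frac1n,\qquad E|U_n|^\delta=E\int_0^1|u_n(t)|^\delta dt\le C(a+2). \tag{3.6}
$$

The initial value and the Brownian part of $X_n$ have fixed laws. Its drift part satisfies

$$
\Big|\int_s^tu_n(r)\,dr\Big|\le|t-s|^{1-1/\delta}\,\|u_n\|_{L^\delta[0,1]} .
$$

By (3.6), Markov's inequality and the Arzelà–Ascoli theorem, the triples $(\tau_n,X_n,U_n)$ are therefore tight in $[0,1]\times\mathcal C\times\mathbf R^d$. Along a subsequence they converge in law to a triple $(\tau,X,U)$, which we realize on a complete probability space. The time $\tau$ is again uniform and independent of $X$. The function $(r,\omega,v)\mapsto L(r,\omega(r);v)$ is continuous and nonnegative, so

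$$
E\,L(\tau,X(\tau);U)\le a .
$$

In particular $U$ is integrable.

*The drift.* Write $\omega^t:=\omega(\cdot\wedge t)$. Choose a Borel map $B:[0,1]\times\mathcal C\to\mathbf R^d$ with $E[U\mid\tau,X^\tau]=B(\tau,X^\tau)$, and put $\beta(t,\omega):=B(t,\omega^t)$. Then $\beta$ is Borel and satisfies (i) in the definition of $\mathcal A$. Moreover, $E\int_0^1|\beta(t,X)|\,dt\le E|U|<\infty$. Since $X(\tau)$ is a function of $(\tau,X^\tau)$, independence and the conditional Jensen inequality give

$$
E\int_0^1L(t,X(t);\beta(t,X))\,dt=E\,L(\tau,X(\tau);\beta(\tau,X))\le E\,L(\tau,X(\tau);U)\le a .
$$

*The noise.* It remains to check (ii). Write $\mathcal L_vh:=\frac12\triangle h+\langle v,Dh\rangle$. Fix $0\le s<t\le1$, a smooth compactly supported $h$, and a bounded continuous $G$ on $\mathcal C$. Set

$$
\Psi(r,\omega,v):=G(\omega^s)\big\{h(\omega(t))-h(\omega(s))-1_{(s,t]}(r)\,\mathcal L_vh(\omega(r))\big\}.
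$$

Itô's formula gives $E\,\Psi(\tau_n,X_n,U_n)=0$. The function $\Psi$ is continuous outside $\{r=s\}\cup\{r=t\}$, a null set for the limit law. It is bounded by a multiple of $1+|v|$, and the $U_n$ are uniformly integrable by (3.6). Hence $E\,\Psi(\tau,X,U)=0$.

Now $\Psi(\tau,X,U)$ is affine in $U$. The coefficient of $U$ is a bounded function of $(\tau,X^\tau)$, because $X^s=(X^\tau)^s$ on $\{\tau>s\}$. We may thus replace $U$ by $\beta(\tau,X)$ in the expectation. Integrating out $\tau$, and letting $s$, $t$ and $G$ vary, we find that

$$
M^h(t):=h(X(t))-h(X(0))-\int_0^t\mathcal L_{\beta(r,X)}h(X(r))\,dr
$$

is a martingale for the filtration generated by $X$.

We conclude in the usual way (compare [11, Section 5.4]). Stopping when $X$ leaves large balls shows that $M^h$ is a continuous local martingale for every smooth $h$. The choices $h=x_i$ show that

$$
W(t):=X(t)-X(0)-\int_0^t\beta(r,X)\,dr
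$$

is a continuous local martingale. Comparing $M^h$ for $h=x_ix_j$ with Itô's product rule gives $\langle W_i,W_j\rangle(t)=t\,1_{\{i=j\}}$. By Lévy's theorem, $W$ is a Brownian motion for the filtration of $X$. Thus $X\in\mathcal A$ with $\beta_X=\beta$. $\square$

## 4. Proof of the result

**Proof of Theorem 2.1 and Corollary 2.1.** Let $\mathcal V$ be the supremum in (2.1), and let $a$ be the same supremum restricted to terminal data $K\mu$. Lemma 3.2 gives $a>-\infty$, and (3.3) gives

$$
a\le\mathcal V\le V(P_0,P_1). \tag{4.1}
$$

If $a=\infty$, all three quantities are infinite and the proof is complete.

Otherwise, Lemma 3.3 provides controlled processes $(X_n,u_n)$ with initial law $P_0$ and terminal laws $Q_n$ such that

$$
J(X_n,u_n)\le a+\frac1n,\qquad\|P_1-Q_n\|_K^2\le\frac{2(a+1)}n .
$$

By Lemma 3.4, a subsequence of $(X_n)$ converges in law to some $X\in\mathcal A$ with $J(X)\le a$. The law of $X(0)$ is $P_0$. Let $Q$ be the law of $X(1)$. Along the subsequence $\hat Q_n\to\hat Q$ pointwise, so (3.4) and bounded convergence give

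$$
\int|\hat P_1-\hat Q|^2\,d\gamma=0 .
$$

Characteristic functions are continuous, so $Q=P_1$. Therefore $V(P_0,P_1)\le J(X)\le a$. Equality holds throughout (4.1), and $X$ is a minimizer. $\square$

**Remark 4.1.** The supremum in (2.1) is unchanged if we admit all solutions $\varphi\in C([0,1]\times\mathbf R^d)\cap C^{1,2}([0,1)\times\mathbf R^d)$ that are bounded below and have $\varphi(1,\cdot)\in C_b^\infty(\mathbf R^d)$. Indeed, stop the computation in Lemma 3.1 at $\sigma_k:=\inf\{t:|X(t)|\ge k\}\wedge(1-1/k)$. This gives

$$
E\,\varphi(\sigma_k,X(\sigma_k))\le E\,\varphi(0,X(0))+J(X,u).
$$

Fatou's lemma then yields $\Lambda(\varphi)\le V(P_0,P_1)$ for these solutions as well.

## Appendix

We prove Lemma 3.2 by the classical method of bounding the controls and then estimating the gradient independently of that bound (compare [5, Section IV.11]).

For $R>0$, define $H_R$ by (1.3) with $u$ restricted to $|u|\le R$. By (A.3, iii–v), $L$ and $D_xL$ are bounded for such $u$. Thus $H_R$ is continuous, is Lipschitz in $(x,z)$ uniformly in $t$, is $R$-Lipschitz in $z$, and satisfies $|H_R(t,x;0)|\le\ell$.

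**(i) The equation with $H_R$.** Let $S_r:=e^{r\triangle/2}$ be the heat semigroup. Write $\|\cdot\|$ for the supremum norm and $[\cdot]$ for the Hölder seminorm of exponent $1/2$ on $\mathbf R^d$. Differentiating the Gaussian kernel gives, with $c=c(d)$,

$$
\|DS_rg\|\le cr^{-1/2}\|g\|,\qquad[DS_rg]\le cr^{-3/4}\|g\|,\qquad\|D^2S_rg\|\le cr^{-3/4}[g]. \tag{$*$}
$$

The second bound interpolates between the first and $\|D^2S_rg\|\le cr^{-1}\|g\|$. The third uses the fact that the second derivatives of the kernel have integral zero.

Consider the Banach space of functions $\psi$ on $[0,1]\times\mathbf R^d$ with $\psi$ and $D_x\psi$ bounded and continuous, under the norm

$$
\sup_te^{-\lambda(1-t)}\big(\|\psi(t)\|+\|D_x\psi(t)\|\big).
$$

The map

$$
\Gamma\psi(t):=S_{1-t}f+\int_t^1S_{s-t}H_R(s,\cdot\,;D_x\psi(s,\cdot))\,ds
$$

sends this space into itself. Its Lipschitz constant is at most $R\int_0^1e^{-\lambda r}(1+cr^{-1/2})\,dr$, which is less than $1$ for large $\lambda$. Let $\varphi$ be its fixed point, and put $g(t,x):=H_R(t,x;D_x\varphi(t,x))$.

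The function $g$ is bounded and continuous. The second bound in $(*)$ gives $\sup_t[D_x\varphi(t)]<\infty$, and hence $\sup_t[g(t)]<\infty$. The third bound then allows us to differentiate twice under the integral, so $D_x^2\varphi$ is bounded and continuous. Finally, $\partial_rS_r=\frac12\triangle S_r$ and Fubini's theorem give

$$
\varphi(t)=f+\int_t^1\big\{\tfrac12\triangle\varphi(s)+g(s)\big\}\,ds .
$$

So $\varphi$ is a classical solution of (1.2) with $H_R$ in place of $H$, and $\varphi(1,\cdot)=f$.

**(ii) A gradient bound independent of $R$.** The proof of Lemma 3.1 applies unchanged to $H_R$ and to controls bounded by $R$, on any interval $[t,1]$. It gives such a controlled process $(X,u)$, with $X(t)=x$, for which

$$
\varphi(t,x)=Ef(X(1))-I,\qquad I:=E\int_t^1L(s,X(s);u(s))\,ds .
$$

Comparison with the zero control gives $\varphi(t,x)\ge-\|f\|-\ell$, so $I\le2\|f\|+\ell$. By (A.3, iv),

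$$
1+L(s,x'+y;v)\le e^{\kappa|y|}\,(1+L(s,x';v))\quad\text{for all }s,x',y,v .
$$

Apply (3.3) to the translated process $(X+y,u)$, which starts from $x+y$. We obtain

$$
\varphi(t,x)-\varphi(t,x+y)\le\|Df\|\,|y|+(e^{\kappa|y|}-1)(1+I).
$$

Dividing by $|y|$ and letting $y\to0$ in each direction yields

$$
|D_x\varphi(t,x)|\le r_0:=\|Df\|+\kappa\,(1+2\|f\|+\ell).
$$

The constant $r_0$ does not depend on $R$, so we may choose $R>\rho(r_0)$. By (3.2), $H_R(t,x;z)=H(t,x;z)$ whenever $|z|\le r_0$. Hence $\varphi$ solves (1.2). $\square$

## References

[1] K.J. Arrow, L. Hurwicz, H. Uzawa, Studies in Linear and Non-Linear Programming, Stanford University Press, 1958.

[2] J. Backhoff-Veraguas, G. Pammer, Applications of weak transport theory, Bernoulli 28 (2022); arXiv:2003.05338.

[3] G. Brunick, S. Shreve, Mimicking an Itô process by a solution of a stochastic differential equation, Ann. Appl. Probab. 23 (2013); arXiv:1011.0111.

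[4] N. El Karoui, D.H. Nguyen, M. Jeanblanc-Picqué, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987) 169–219.

[5] W.H. Fleming, H.M. Soner, Controlled Markov Processes and Viscosity Solutions, Springer, 1993.

[6] Y. Freund, R.E. Schapire, Adaptive game playing using multiplicative weights, Games Econom. Behav. 29 (1999) 79–103.

[7] A. Genevay, M. Cuturi, G. Peyré, F. Bach, Stochastic optimization for large-scale optimal transport, arXiv:1605.08527, 2016.

[8] A. Gretton, K.M. Borgwardt, M.J. Rasch, B. Schölkopf, A. Smola, A kernel two-sample test, J. Mach. Learn. Res. 13 (2012) 723–773.

[9] I. Guo, G. Loeper, Path dependent optimal transport and model calibration on exotic derivatives, Ann. Appl. Probab. 31 (2021); arXiv:1812.03526.

[10] B. Hou, Z. Liu, Semimartingale optimal transport with jumps: a general framework and equivalent formulations, arXiv:2606.27078, 2026.

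[11] I. Karatzas, S.E. Shreve, Brownian Motion and Stochastic Calculus, second ed., Springer, 1991.

[12] T. Larsson, M. Patriksson, A.-B. Strömberg, Ergodic, primal convergence in dual subgradient schemes for convex programming, Math. Program. 86 (1999) 283–312.

[13] T. Mikami, Stochastic optimal transport revisited, SN Partial Differ. Equ. Appl. 2 (2021); arXiv:2003.11811.

[14] T. Mikami, M. Thieullen, Duality theorem for the stochastic optimal control problem, Stochastic Process. Appl. 116 (2006) 1815–1835.

[15] Y. Nakano, A kernel-based method for Schrödinger bridges, arXiv:2310.14522, 2023.

[16] A. Nedić, A. Ozdaglar, Approximate primal solutions and rate analysis for dual subgradient methods, SIAM J. Optim. 19 (2009) 1757–1780.

[17] V. Srinivasan, Q. Jiang, Designing algorithms for entropic optimal transport from an optimisation perspective, arXiv:2507.12246, 2025.

[18] X. Tan, N. Touzi, Optimal transportation under controlled stochastic dynamics, Ann. Probab. 41 (2013) 3201–3240.

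[19] C. Villani, Topics in Optimal Transportation, Graduate Studies in Mathematics, vol. 58, Amer. Math. Soc., 2003.
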